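# Proximal dose-response inference without bridge functions: a sharp order condition for generic analytic proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a continuous-treatment dose-response curve and its derivatives, given two proxies of an $r$-dimensional unmeasured confounder and without assuming that either bridge function exists. All variables are bounded. The confounder, dose, covariates and proxies have a positive analytic density, and the outcome regression is at least as smooth in the confounder as that density. Our results hold for almost every proxy design, that is, with probability one after an arbitrarily small random perturbation of its Legendre coefficients.

In such designs the proxies are complete, but the treatment bridge fails to exist wherever there is confounding. Nevertheless, if both proxies have dimension at least $r+1$, a ridge estimator attains the rate $n^{-s/(2s+1)+o(1)}$ for an $s$-Hölder curve. With nondegenerate outcome noise, it also gives valid confidence intervals and simultaneous bands on grids. The spare dimension of the treatment proxy is necessary: dimension $r$ forces a polynomial loss, and a smaller dimension excludes every polynomial rate. We determine the local minimax exponent for all dimensions without covariates, and in all but one case with covariates. Finally, when the dose does not interact with the confounder, a continuous dose supplies the spare dimension of the treatment proxy, whereas a binary treatment does not.

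## 1. Introduction

When a treatment is given in varying amounts, its effect is described by the dose-response curve $\theta(a)=E\{Y(a)\}$. If every confounder is recorded and the nuisance functions are estimated well enough, this curve can be learned as accurately as a univariate regression (Kennedy et al., 2017; Takatsu and Westling, 2025). We ask when proxies of an unrecorded confounder deliver the same accuracy.

Proximal causal inference uses a treatment proxy $Z$ and an outcome proxy $W$ of the confounder $U$. Its standard identification results require completeness together with a solution to an integral equation, called a bridge function (Miao et al., 2018; Deaner, 2018; Cui et al., 2024). Completeness is commonly defended on the ground that it is generic (Chen et al., 2014; Andrews, 2017). It is accompanied by the informal order condition that each proxy should have at least the dimension of $U$ (Deaner, 2018). Bridge existence is instead assumed, or derived from a Picard series condition that is hard to interpret.

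Estimation theory depends heavily on that assumption. Kallus et al. (2021) and Bennett et al. (2023) use both bridges, and the treatment bridge is essentially necessary for regular root-$n$ estimation (Severini and Tripathi, 2012). Chen and Pouzo (2015) allow irregular functionals but assume that the structural equation has a solution. Shen et al. (2026) allow it to have none and study a functional of a least-squares solution. Other approaches avoid bridges through a third measurement (Hu and Schennach, 2008) or a common-support condition on a control function (Nagasawa, 2018).

The closest work is Ham, Wu and Cui (2026), which follows the estimator of Wu et al. (2024). They smooth a proximal pseudo-outcome by local polynomials and obtain intervals and bands for $\theta$ and $\theta'$. They assume that both bridges exist and that the bridge estimators satisfy a product-rate condition. We keep their causal model and their pseudo-outcome approach, and remove both assumptions within a class of analytic models.

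Our starting point is to apply to bridges the same standard of genericity that is used for completeness. By that standard bridges do not exist, so the relevant quantity is the cost of an approximate bridge. An error of order $e^{-2cJ}$ requires matching about $J^r$ polynomial moments of $U$. A $d$-dimensional proxy has that many polynomials at degree $D\asymp J^{r/d}$, and using them inflates the standard error by $e^{bD}$. Here $b$ and $c$ measure analyticity. When $d>r$, the inflation is smaller than every power of the accuracy gained.

We make four contributions, each for almost every analytic design.

1. We show that completeness holds while bridge existence fails (Theorem 1).
2. When both proxies have dimension above $r$, we construct a pseudo-outcome of size $n^{o(1)}$ whose conditional mean is within $n^{-1/2+o(1)}$ of $\theta$ (Theorem 2). It yields pointwise and simultaneous inference (Theorem 4).
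3. We find the local minimax exponent as a function of the three dimensions, apart from one case with covariates (Theorem 3).
4. Under additive confounding, we show that a treatment proxy of dimension $r$ suffices to estimate the confounding bias at a nearly parametric rate, provided the outcome proxy has a spare dimension or admits a bridge (Theorem 5). This is impossible with a binary treatment (Proposition 1).

Section 2 gives the model and the notion of a generic design. Section 3 treats estimation, and Section 4 treats inference. Proofs are in the appendices.

## 2. Model setup and the nonexistence of the bridge functions

### 2.1 Setup

We observe $n$ independent copies of $O=(Y,A,Z,W,X)$. The dose $A$ lies in $[-1,1]$. The vectors $U,Z,W,X$ lie in cubes $[-1,1]^d$ of dimensions $r,d_Z,d_W\ge1$ and $d_X\ge0$. Write $T=(A,X)$ and $t=(a,x)$.

All densities and integrals refer to the uniform probability measure on the relevant cube. On each cube, $e_i$ denotes the orthonormal tensor Legendre polynomial with multi-index $i$ and total degree $|i|$, so $e_0=1$. Fix $b,c,s,B>0$. For a function $\phi$ of $u$, put
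$$\|\phi\|_c=\sup_j e^{c|j|}\Big|\int\phi\, e_j\,du\Big|.$$

**Assumption A.**

- (A1) $Y=Y(A)$ and $|Y|\le1$.
- (A2) $Y\perp Z\mid(U,T)$, $\;W\perp(Z,A)\mid(U,X)$, and $Y(a)\perp A\mid(U,X)$.

**Assumption B.** The density $p$ of $(Z,U,T)$ and the conditional density $g$ of $W$ given $(U,X)$ are strictly positive. For bounded arrays $(p_{ijl})$ and $(g_{kjl})$,
$$
\begin{aligned}
p(z,u,t)&=\sum_{i,j,l}p_{ijl}\,e^{-b|i|-c|j|-b|l|}\,e_i(z)e_j(u)e_l(t),\\
g(w\mid u,x)&=\sum_{k,j,l}g_{kjl}\,e^{-b|k|-c|j|-b|l|}\,e_k(w)e_j(u)e_l(x).
\end{aligned}
$$

Let $\mu(u,a,x)=E\{Y(a)\mid U=u,X=x\}$. This is a version of $E(Y\mid U,T)$, and $\theta(a)=E\{\mu(U,a,X)\}$.

**Assumption C.**

- (C1) $\sup_t\|\mu(\cdot,t)\|_c\le B$.
- (C2) $\theta$ belongs to the Hölder ball of order $s$ and radius $B$ on $[-1,1]$.

Assumption A contains the usual proxy restrictions. Any positive real-analytic densities on the closed cubes satisfy Assumption B for some $b$ and $c$. Condition (C1) asks that the outcome regression be as smooth in $u$ as these densities. It requires no smoothness in the dose or the covariates.

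We call $(p,g)$ a *design*. We write $f$ for the density of $(U,T)$, and $f_A,f_X,f_T,f_{UX}$ for its marginals. A point $t=(a,x)$ is *confounded* if the law of $U$ given $T=t$ differs from its law given $X=x$.

An outcome bridge and a treatment bridge at $t$ are square-integrable solutions of
$$E\{Y-h_0(W,t)\mid Z,T=t\}=0,\qquad E\{q_0(Z,t)\mid W,T=t\}=\frac{f_A(a)}{f(a\mid W,x)}.\tag{1}$$

### 2.2 Generic proxies

**Definition 1.** Start from any design and add independent $\mathrm{Unif}[-\sigma,\sigma]$ variables to all $p_{ijl}$ with $i\ne0$ and all $g_{kjl}$ with $k\neq0$. For small $\sigma>0$ the result is a design with the same $f$. A property holds for *almost every design* if it has probability one for every starting design and every such $\sigma$.

Only the proxies are perturbed, so the analytic law of $(U,A,X)$ is arbitrary. The definition is in the spirit of prevalence (Hunt et al., 1992) and of the smoothed analysis of matrices (Sankar et al., 2006).

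Define
$$\Phi_{ji}(t)=\sum_lp_{ijl}e^{-b|l|}e_l(t),\qquad \Psi_{jk}(x)=\sum_lg_{kjl}e^{-b|l|}e_l(x).$$
The functions $F_i=\int p\,e_i\,dz$ and $G_k=\int g\,e_k\,dw$ then satisfy
$$F_i=e^{-b|i|}\sum_je^{-c|j|}\Phi_{ji}\,e_j(u),\qquad G_k=e^{-b|k|}\sum_je^{-c|j|}\Psi_{jk}\,e_j(u).\tag{2}$$
For integers $J\ge3$, put
$$\rho_J=e^{-(\log J)^3},\qquad D_Z^{\pm}(J)=\Big\lfloor\Big(1\pm\frac1{\log J}\Big)\Big(\frac{d_Z!\,J^r}{r!}\Big)^{1/d_Z}\Big\rfloor,$$
and define $D_W^\pm(J)$ in the same way. There are slightly more, or slightly fewer, polynomials in $z$ up to degree $D_Z^\pm(J)$ than polynomials in $u$ up to degree $J$.

**Definition 2.** A design is *regular from $J_0$* if the following holds for every $J\ge J_0$ and every $t$. With $D=D_Z^+(J)$, the matrix
$$\big(\Phi_{ji}(t):\ |j|\le J,\ \sqrt D<|i|\le D\big)$$
has a right inverse of operator norm at most $1/\rho_J$. The same holds for $\Psi$ with $D=D_W^+(J)$.

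**Theorem 1.** *Under Assumptions A and B, almost every design has the following properties.*

*(a) It is regular from some $J_0$, even with $2\rho_J$ in place of $\rho_J$.*

*(b) At every $t$, each of $E\{\phi(U)\mid Z,T=t\}=0$ and $E\{\phi(U)\mid W,T=t\}=0$ implies $\phi=0$ for square-integrable $\phi$.*

*(c) No treatment bridge exists at any confounded $t$.*

*Moreover, if $\mu$ satisfies (C1) and is fixed before the perturbation, then for almost every design there is no outcome bridge at almost every $t$ at which $\mu(\cdot,t)$ is nonconstant.*

Part (b) parallels the known genericity of completeness. Part (c) shows that the bridge assumption of Ham et al. (2026) fails for the same designs.

**Remark 1.** Our results say nothing about a particular design chosen in advance. Structured models, such as those with $Z\perp A\mid(U,X)$, can be null sets under Definition 1, and bridges may exist in them. Our constants depend on $J_0$, which may be large when $\sigma$ is small.

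## 3. Estimation

### 3.1 A pseudo-outcome without bridges

By (A2), the following quantities are determined by the observed law:
$$M_{ki}(t)=f_T(t)\,E\{e_k(W)e_i(Z)\mid T=t\}=\int G_kF_i\,du,$$
$$\gamma_k(t)=f_A(a)\int M_{k0}(a',x)\,da'=\int G_k\,\tau\,du,\qquad \tau(u,t)=f_A(a)f_{UX}(u,x).$$
For $q_0=\sum_i\beta_ie_i(z)$, the treatment equation in (1) is $M(t)\beta=\gamma(t)$. Although it has no solution, we fit it by ridge regression.

Let $L=\log n$ and $Q=\lceil L^2\rceil$. Use the first $n_1=\lceil n/L\rceil$ observations for training, with empirical measure $P_{n_1}$. Set
$$\hat M_{ki}(t)=\sum_{|l|\le Q}P_{n_1}\{e_k(W)e_i(Z)e_l(T)\}\,e_l(t),\qquad \hat\gamma_k(t)=\int\hat M_{00}(a,x')\,dx'\int\hat M_{k0}(a',x)\,da'.$$
For each $t$, let $\hat\beta(t)$ minimize
$$\sum_{|k|\le D_W}e^{2b'|k|}\{\hat M(t)\beta-\hat\gamma(t)\}_k^2+\lambda^2\sum_{|i|\le D_Z}e^{-2b'|i|}\beta_i^2\tag{3}$$
over $(\beta_i)_{|i|\le D_Z}$. We use two choices of tuning.

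- *Default:* $b'=0$, $D_Z=D_W=Q$ and $\lambda=n^{-1/2}$. This requires no knowledge of $r,b,c$ or $s$.
- *Level $J$:* $b'=b$, $D_Z=D_Z^+(J)$, $D_W=D_W^+(J)$ and $\lambda=e^{-2cJ}$.

The pseudo-outcome is
$$\hat\xi=\hat q(Z,T)\,Y,\qquad \hat q(z,t)=\sum_i\hat\beta_i(t)e_i(z).$$
Thus $\hat q$ is a balancing weight of a familiar type (Hirshberg and Wager, 2021; Kallus et al., 2021). The next theorem describes its behavior when there is no bridge for it to estimate. We write $E_1$ for expectation given the training sample.

**Theorem 2.** *Suppose that Assumptions A, B and (C1) hold, the design is regular, and $d_Z,d_W>r$. With the default tuning, for all large $n$ and with probability at least $1-1/n$,*
$$\sup|\hat q|\le e^{CL^{r/d_Z}},\qquad \sup_a\big|E_1(\hat\xi\mid A=a)-\theta(a)\big|\le n^{-1/2}e^{CL^{r/\min(d_Z,d_W)}}.$$

To estimate $\theta^{(\nu)}(a)$ for an integer $0\le\nu<s$, regress $\hat\xi$ on $A$ in the remaining observations. Use a local polynomial of fixed degree at least $\lceil s\rceil-1$, a bandwidth $h$, and a bounded kernel density supported on $[-1,1]$. Write the result as
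$$\hat\theta^{(\nu)}(a)=\sum_{i>n_1}\Gamma_i(a)\,\hat\xi_i,\tag{4}$$
with value zero if the local moment matrix is singular.

### 3.2 The minimax rate

Fix a design satisfying Theorem 1(a), its index $J_0$, and a small $\eta>0$. Let $\mathcal P$ contain the laws satisfying Assumptions A–C whose design is regular from $J_0$ and whose arrays differ entrywise by at most $\eta$ from those of the fixed design. The local minimax risk is
$$\mathcal R_n=\inf_{\tilde\theta}\sup_{P\in\mathcal P}E_P\big|\tilde\theta-\theta_P^{(\nu)}(a_0)\big|.$$
Let $\zeta_Z$ equal $0$, $b/c$ or $\infty$ according as $d_Z>r$, $d_Z=r$ or $d_Z<r$. Define $\zeta_W$ likewise, and put
$$\alpha=\frac1{2+\zeta_Z+\max(1/s,\zeta_W)}.$$

**Theorem 3.** *For almost every design, the following holds for every integer $0\le\nu<s$ and every $a_0\in(-1,1)$ such that some $(a_0,x_0)$ is confounded.*

*(a) $\mathcal R_n\le n^{-(1-\nu/s)\alpha+o(1)}$.*

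*(b) $\mathcal R_n\ge n^{-(1-\nu/s)\alpha-o(1)}$, except possibly when $d_W=r\le d_Z$, $\;b/c>1/s$ and $d_X\ge1$ all hold.*

*(c) If $d_Z,d_W>r$, there are $C_1,C_2>0$ such that, for all large $n$,*
$$e^{C_1L^{r/d_Z}}\le n^{(s-\nu)/(2s+1)}\,\mathcal R_n\le e^{C_2L^{r/d_Z}}.$$
*The default tuning attains this upper bound.*

The values of $\alpha$ are as follows.

| | $d_W>r$ | $d_W=r$ | $d_W<r$ |
|---|---|---|---|
| $d_Z>r$ | $s/(2s+1)$ | $1/\{2+\max(1/s,b/c)\}$ | $0$ |
| $d_Z=r$ | $1/(2+b/c+1/s)$ | $1/\{2+b/c+\max(1/s,b/c)\}$ | $0$ |
| $d_Z<r$ | $0$ | $0$ | $0$ |

Completeness holds in all nine cells, so it does not determine the attainable accuracy. The customary condition $d_Z,d_W\ge r$ is necessary and sufficient for some polynomial rate. The regression exponent $s/(2s+1)$ requires the strict inequality $d_Z>r$. Part (c) shows that the remaining subpolynomial factor cannot be removed.

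The two proxies enter differently. The cost of $Z$ is paid on the $nh$ observations near $a_0$, whereas the cost of $W$ is paid on a sample pooled over doses. In the case excluded from (b), we prove the lower bound only with $\max(1/s,\zeta_W)$ replaced by $1/s$.

## 4. Inference for the proximal dose-response

### 4.1 Pointwise and simultaneous inference

The bias in Theorem 2 is polynomially smaller than the standard error of a local smoother. This margin, which comes from the continuity of the dose, permits Wald inference.

Let $\mathcal A_n$ be a nonempty deterministic set of at most $n$ points in a fixed compact subset of $(-1,1)$. With the weights in (4), define
$$\hat\Sigma(a,a')=\sum_{i>n_1}\Gamma_i(a)\Gamma_i(a')\{\hat\xi_i-\hat\theta^{(0)}(a)\}\{\hat\xi_i-\hat\theta^{(0)}(a')\},\qquad \widehat{\mathrm{se}}(a)^2=\hat\Sigma(a,a).$$
Let $\hat t$ be the $(1-\alpha_0)$-quantile of the largest absolute coordinate of a centered Gaussian vector whose covariance is the correlation matrix of $\hat\Sigma$ on $\mathcal A_n$.

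**Assumption D.**

- (D1) $\operatorname{Var}(Y\mid Z,T)\ge v_0>0$.
- (D2) $nh\ge n^{\epsilon}$ for some $\epsilon>0$, and $nh^{2s+1}\log n\to0$.

**Theorem 4.** *Suppose that Assumptions A–D hold, the design is regular, $d_Z,d_W>r$, and the default tuning is used. For each interior $a_0$ and each integer $0\le\nu<s$,*
$$\{\hat\theta^{(\nu)}(a_0)-\theta^{(\nu)}(a_0)\}/\widehat{\mathrm{se}}(a_0)\rightsquigarrow N(0,1).$$
*Moreover,*
$$P\big\{|\hat\theta^{(\nu)}(a)-\theta^{(\nu)}(a)|\le\hat t\;\widehat{\mathrm{se}}(a)\ \text{ for all }a\in\mathcal A_n\big\}\to1-\alpha_0.$$

The theorem covers a local-quadratic fit with $h\asymp n^{-1/5}$ when $s\in(2,3]$, and a local-cubic slope with $h\asymp n^{-1/7}$ when $s\in(3,4]$. These are the bias-corrected smoothers of Ham et al. (2026) with equal main and pilot bandwidths. No nuisance convergence rate is assumed.

### 4.2 Additive confounding

We now consider outcomes for which the dose and the confounder do not interact.

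**Assumption E.**

- (E1) $\mu(u,a,x)=\mu_A(a,x)+\mu_U(u,x)$ with bounded components.
- (E2) $d_Z\ge r$.
- (E3) Either $d_W>r$, or $\mu_U(u,x)=\int h_0(w,x)g(w\mid u,x)\,dw$ with $\sup_x\|h_0(\cdot,x)\|_2<\infty$.

Let $\theta_{\rm adj}(a)=E\{E(Y\mid A=a,X)\}$ be the curve adjusted for $X$ alone. Its confounding bias is $\Delta=\theta_{\rm adj}-\theta$.

**Theorem 5.** *There is an estimator $\hat\Delta$, not depending on $r,b,c$, with the following property. For almost every design, under Assumptions A, B, (C1) and E, and for every fixed integer $\nu\ge0$ and $\epsilon>0$,*
$$\sup_a|\hat\Delta^{(\nu)}(a)-\Delta^{(\nu)}(a)|=O_p(n^{-1/2+\epsilon}).$$

Subtracting $\hat\Delta$ from an estimator of $\theta_{\rm adj}$ therefore preserves any limit law whose scale is polynomially larger than $n^{-1/2}$. For example, the intervals of Takatsu and Westling (2025), when valid for $\theta_{\rm adj}$ at a polynomial bandwidth, become valid for $\theta$ with unchanged width. The construction uses functions of $(Z,A)$ as instruments, as in partially linear instrumental regression (Florens et al., 2012). It succeeds because $(Z,A)$ has dimension $d_Z+1>r$.

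For comparison, let $A\in\{0,1\}$ with no covariates. In Assumption B and Definition 1, give each arm its own independently perturbed array $p_{ij}(a)$.

**Proposition 1.** *In this binary model, suppose that $d_Z=r$ and that $A$ is not independent of $U$. For almost every design, even if it is known, the minimax absolute risk for $\vartheta$ over outcomes $\mu(u,a)=\vartheta a+\mu_U(u)$ satisfying Assumptions A and (C1) is at least*
$$n^{-1/(2+2^{-1/r}b/c)-o(1)}.$$

## Appendix A. Auxiliary results for generic designs

Constants $C$ may change between occurrences. We write $x\lessapprox y$ if $x\le e^{C(\log L)^3}y$. The smallest singular value of a matrix with at least as many rows as columns is $s_{\min}$.

We use two facts about Legendre polynomials.

- **(L1)** The function $e_l$ and its derivatives of any fixed order are bounded by $C(1+|l|)^C$. Hence $\Phi_{ji}$, $\Psi_{jk}$ and their derivatives of any fixed order are bounded uniformly in their indices.
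- **(L2)** Suppose a function has coefficients bounded by $e^{-b|l|}$, and $\pi$ is a polynomial of degree at most $J\ge1$. Their product has coefficients bounded by $CJ^Ce^{bJ}\|\pi\|_\infty e^{-b|l|}$. Indeed, $\int\pi e_le_{l'}$ is at most $\|\pi\|_\infty$ in modulus and vanishes unless $\|l-l'\|_1\le J$.

The first lemma is a uniform version of the standard net argument for rectangular random matrices (Litvak et al., 2005).

**Lemma 1.** *Let $S(t)$ be a $k\times m$ matrix, with $t$ in a compact subset of a cube of fixed dimension $d$. Suppose that:*

- *its entries are bounded by $H\ge1$ and are $H$-Lipschitz;*
- *a possibly empty set of columns is nonrandom and has $s_{\min}\ge c_0>0$ for all $t$;*
- *the remaining block is a nonrandom function of $t$ plus a matrix of independent $\mathrm{Unif}[-\sigma,\sigma]$ entries;*
- *$k\ge m(1+c_1/\log k)$ for some $c_1>0$.*

*Then, for all large $k$ and with probability at least $1-2^{-k}$,*
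$$\inf_ts_{\min}\{S(t)\}\ge(kH)^{-C\log k}.$$
*The constants depend only on $d,\sigma,c_0,c_1$.*

*Proof.* Put $\rho=(kH)^{-C'\log k}$. Take $\rho$-nets of the parameter set and of the unit sphere, with at most $(C/\rho)^{m+d}$ pairs in total. If $\|S(t)v\|\le\rho$ for a unit vector $v$, then $\|S(t')v'\|\le3kH\rho$ for a pair in the net.

Fix such a pair, and let $v''$ be the part of $v'$ on the random columns. If $\|v''\|\le(kH)^{-2}$, then $\|S(t')v'\|\ge c_0/2-1/(kH)>3kH\rho$.

Otherwise some coordinate of $v''$ exceeds $(kH)^{-3}$ in modulus. The $k$ coordinates of $S(t')v'$ are then independent, with densities at most $(kH)^3/(2\sigma)$. The event for this pair has probability at most $\{3(kH)^4\rho/\sigma\}^k$.

The union bound is $\{C(kH)^4\}^k\rho^{k-m-d}$. Since $k-m-d\ge c_1k/(2\log k)$ for large $k$, it is at most $2^{-k}$ when $C'$ is large. ∎

Let $\bar\Phi_j(x)=\int\Phi_{j0}(a,x)\,da$, so that $f_{UX}=\sum_je^{-c|j|}\bar\Phi_je_j$. In the next lemma all matrices have rows $|j|\le J$.

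**Lemma 2.** *For almost every design, Theorem 1(a) holds, and so do the following statements.*

*(i) Let $S_Z(t)$ have columns $\bar\Phi(x)$ and $\Phi_{\cdot i}(t)$, $|i|\le D_Z^-(J)$. Every confounded point has a compact box neighborhood in the cube on which $s_{\min}\{S_Z(t)\}\ge\rho_J$ for all large $J$.*

*(ii) Fix in advance $x$ and a bounded sequence $\phi$ with $\phi_j\neq0$ for some $j\ne0$. Let $S_W$ have columns $\phi$ and $\Psi_{\cdot k}(x)$, $|k|\le D_W^-(J)$. Then $s_{\min}(S_W)\ge\rho_J$ for all large $J$.*

*Proof.* The number of indices $|i|\le D_Z^\pm(J)$, divided by the number of indices $|j|\le J$, is $1\pm\{d_Z+o(1)\}/\log J$. Removing the indices $|i|\le\sqrt{D_Z^+(J)}$ does not change this expansion. The same holds for $W$.

Condition on all perturbations with $l\ne0$. For $i\neq0$, each $\Phi_{ji}$ is then a fixed function plus its own uniform variable, and similarly for $\Psi_{jk}$ with $k\ne0$. Apply Lemma 1 with constant $H$ to the transposes of the matrices in Definition 2, and to $S_Z$ and $S_W$.

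The nonrandom columns of $S_Z$ are $\bar\Phi$ and $\Phi_{\cdot0}$. At a confounded point they are linearly independent after finitely many rows, and by continuity uniformly so on a neighborhood. Countably many such neighborhoods cover the confounded set. The nonrandom columns of $S_W$ are $\phi$ and the coordinate vector at $j=0$, which are also independent.

Lemma 1 gives the bound $e^{-C(\log J)^2}$, which exceeds $2\rho_J$ for large $J$. The failure probabilities are summable in $J$, so the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 1.* Part (a) is in Lemma 2.

For (b), suppose that $\int\phi F_i\,du=0$ for all $i$, and put $v_j=e^{-c|j|}\int\phi e_j$. By (2), $\sum_jv_j\Phi_{ji}=0$ for all $i$. Regularity gives $\rho_J\|(v_j)_{|j|\le J}\|\le CJ^Ce^{-cJ}$. Letting $J\to\infty$ gives $\phi=0$. For $W$, apply this argument to $\phi f(\cdot,t)$ and $\Psi$.

For (c), suppose that $M(t)\beta=\gamma(t)$ with $\beta$ square-summable. Then $\sum_i\beta_iF_i-\tau$ is orthogonal to every $G_k$, so it vanishes by the preceding argument. Thus
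$$\sum_ie^{-b|i|}\beta_i\Phi_{\cdot i}-f_A(a)\bar\Phi=0.$$
Truncation and Lemma 2(i) give $\rho_Jf_A(a)\le CJ^Ce^{-bD_Z^-(J)}$, which is false for large $J$.

Finally, (b) shows that an outcome bridge with coefficients $h_k$ satisfies $\mu(\cdot,t)=\sum_kh_kG_k$. At a fixed $t$, Lemma 2(ii) with $\phi_j=e^{c|j|}\int\mu e_j\,du$ gives the same contradiction. Fubini's theorem completes the proof. ∎

## Appendix B. Remainder control and upper bounds

The constants in this appendix are uniform over $\mathcal P$. By (2),
$$\|F_i\|_c\le Ce^{-b|i|},\qquad\|G_k\|_c\le Ce^{-b|k|},\qquad\|\tau\|_c\le C.\tag{5}$$

**Lemma 3.** *Suppose the design is regular from $J_0$, $\;J_0\le J\le CL$, and $\|\phi\|_c\le C$. For each $t$ there is $(\beta_i^\circ)_{|i|\le D_Z^+(J)}$ with $\|(e^{-b|i|}\beta_i^\circ)\|\lessapprox1$ and*
$$\Big|\int\Big(\sum_i\beta_i^\circ F_i-\phi\Big)\psi\,du\Big|\lessapprox e^{-2cJ}\|\psi\|_c\quad\text{for every }\psi.$$
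*The same holds with $G_k$ and $D_W^+(J)$.*

*Proof.* Apply the right inverse in Definition 2 to $(e^{c|j|}\int\phi e_j)_{|j|\le J}$. Call the result $(e^{-b|i|}\beta_i^\circ)$, and set unused coordinates to zero. Its norm is at most $CJ^C/\rho_J\lessapprox1$. The function $\sum\beta_i^\circ F_i-\phi$ has no coefficients of degree at most $J$, and its $\|\cdot\|_c$ norm is $\lessapprox1$ by (5). Now use $\sum_{|j|>J}e^{-2c|j|}\lessapprox e^{-2cJ}$. ∎

**Lemma 4.** *Suppose that Assumptions A, B and (C1) hold and the design is regular from $J_0$. Consider either*

- *the default tuning, with $d_Z,d_W>r$ and $J=\lceil L/(4c)\rceil$; or*
- *the level-$J$ tuning, with $J\ge J_0$ and $2cJ+bD_Z^+(J)+bD_W^+(J)\le L/2$.*

*Put $R_Z=e^{(b-b')D_Z^+(J)}$ and $R_W=e^{(b-b')D_W^+(J)}$. For large $n$, with probability at least $1-1/n$,*
$$\sup|\hat q|\lessapprox e^{bD_Z^+(J)},\qquad\sup_a|E_1(\hat\xi\mid A=a)-\theta(a)|\lessapprox\lambda R_ZR_W.$$
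*The second bound also holds for $E_1(\hat q\mid A=a)-1$.*

*Proof.* By (2), $M_{ki}=e^{-b|k|-b|i|}\sum_je^{-2c|j|}\Psi_{jk}\Phi_{ji}$. Each of $\Psi_{jk}$ and $\Phi_{ji}$ is within $Ce^{-bm/2}$ of a polynomial of degree $m$. Hence the Legendre coefficients of $M_{ki}$ are $O(e^{-b|l|/4})$, and its truncation error at degree $Q$ is $o(1/n)$.

Hoeffding's inequality and (L1) therefore give an event $\mathcal E$ of probability at least $1-1/n$ on which
$$\sup_t\max_{|i|,|k|\le Q}\big(|\hat M_{ki}-M_{ki}|+|\hat\gamma_k-\gamma_k|\big)\le L^Cn^{-1/2}.$$
Work on $\mathcal E$ and fix $t$. Write $\|v\|_\pm=\|(e^{\pm b'|i|}v_i)\|$, with indices restricted as in (3). Under both tunings, $\lambda\ge e^{-2cJ}$ and $\lambda\ge e^{b'(D_Z+D_W)}n^{-1/2}$. Therefore
$$\|(\hat M-M)\beta-(\hat\gamma-\gamma)\|_+\lessapprox\lambda(1+\|\beta\|_-)\quad\text{for every }\beta.\tag{6}$$

Take $\beta^\circ$ from Lemma 3 with $\phi=\tau$. Then $\|\beta^\circ\|_-\lessapprox R_Z$. Choosing $\psi=G_k$ in that lemma gives $\|M\beta^\circ-\gamma\|_+\lessapprox\lambda$. Comparing (3) at $\hat\beta$ and $\beta^\circ$, and applying (6) to both, yields
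$$\|\hat\beta\|_-\lessapprox R_Z,\qquad\|M\hat\beta-\gamma\|_+\lessapprox\lambda R_Z.\tag{7}$$
The first bound and (L1) give the bound on $\hat q$.

Put $\omega=\sum_i\hat\beta_iF_i-\tau$. By (5) and (7), $\|\omega\|_c\lessapprox R_Z$. By (A2),
$$f_A(a)\{E_1(\hat\xi\mid A=a)-\theta(a)\}=\iint\omega\,\mu\,du\,dx.\tag{8}$$
Apply Lemma 3 to the $G_k$ with $\phi=\mu(\cdot,t)$. This gives a vector $h^\circ$ with $\|h^\circ\|_-\lessapprox R_W$, and
$$\int\omega\mu\,du=(h^\circ)^\top(M\hat\beta-\gamma)+\int\omega\Big(\mu-\sum_kh_k^\circ G_k\Big)du.$$
In modulus, the first term is $\lessapprox\lambda R_ZR_W$ and the second is $\lessapprox e^{-2cJ}R_Z$. Substitute these in (8) and use that $f_A$ is bounded below. The last assertion is the same calculation with $\mu=1$. ∎

*Proof of Theorem 2.* Apply Lemma 4, noting that $D_Z^+(J)\le CL^{r/d_Z}$ and $D_W^+(J)\le CL^{r/d_W}$. ∎

We next record the usual properties of local-polynomial weights. Suppose that $h\to0$ and $nh\ge n^\epsilon$. By Bernstein's inequality, at each interior $a$ and with probability at least $1-n^{-2}$, the normalized local moment matrix has a bounded inverse and at most $Cnh$ doses lie within $h$ of $a$. On this event the weights vanish outside that window, reproduce $\nu$th derivatives of polynomials up to the fitted degree, and satisfy
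$$\max_i|\Gamma_i|\le\frac C{nh^{\nu+1}},\qquad\sum_i|\Gamma_i|\le\frac C{h^\nu},\qquad\sum_i\Gamma_i^2\asymp\frac1{nh^{2\nu+1}}.\tag{9}$$
The last lower bound follows from $\sum_i\Gamma_i(A_i-a)^\nu=\nu!$ and the Cauchy–Schwarz inequality.

*Proof of the upper bounds in Theorem 3.* Truncate (4) to $[-B,B]$. By Lemma 4 and (9), its risk is
$$\lessapprox h^{-\nu}\big\{h^s+\lambda R_ZR_W+e^{bD_Z^+(J)}(nh)^{-1/2}\big\}+n^{-1}.\tag{10}$$
The default tuning with $h=n^{-1/(2s+1)}$ gives the upper bound in (c).

Part (a) is trivial if $\alpha=0$. Otherwise fix $0<\alpha'<\alpha$, and use level $J=\lfloor\alpha'L/(2c)\rfloor$ with $h=n^{-\alpha'/s}$. Then $bD_Z^+(J)=\{\alpha'\zeta_Z/2+o(1)\}L$, and similarly for $W$. The condition of Lemma 4 holds for large $n$ because $\alpha'(2+\zeta_Z+\zeta_W)<1$. Since also $\alpha'(2+\zeta_Z+1/s)<1$, the expression in braces in (10) is $O(n^{-\alpha'})$. Let $\alpha'\uparrow\alpha$. ∎

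## Appendix C. Proofs of the lower bounds

Given a design and a function $\mu$ with $|\mu|\le\min g/2$, let $Y(a)\in\{-1,1\}$ be generated from an independent uniform variable, with
$$P\{Y(a)=1\mid U,W,X\}=\tfrac12\{1+\mu(U,a,X)/g(W\mid U,X)\}.$$
Assumption A holds, and the outcome regression is $\mu$. The observed density is
$$\tfrac12\Big\{\int pg\,du+y\int p\mu\,du\Big\},$$
which is bounded below. For two such laws with the same $g$,
$$\chi^2\le C\Big\|\int(p_1-p_0)g\,du\Big\|_2^2+C\Big\|\int(p_1\mu_1-p_0\mu_0)\,du\Big\|_2^2.\tag{11}$$
If $n\chi^2\le1$, the two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the minimax risk is at least a constant times the distance between the two targets. Throughout, $p_0=p$ belongs to the fixed design.

In Sections C.1, C.2 and C.4, $J$ satisfies $\log J\asymp\log L$ and $J\le CL$, and we put
$$\varepsilon=e^{-2cJ-(\log J)^4},\qquad\delta=\varepsilon^{1/s},\qquad\Lambda_\delta(a)=\Lambda\{(a-a_0)/\delta\}.$$
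Here $\Lambda$ is smooth, supported on $[-1,1]$, and has $\Lambda^{(\nu)}(0)\ne0$. It is scaled so that $\varepsilon\Lambda_\delta$ satisfies (C2). The factor $e^{-(\log J)^4}$ dominates every factor hidden in $\lessapprox$.

### C.1 The cost of the treatment proxy

Take the neighborhood of $(a_0,x_0)$ from Lemma 2(i), and call its covariate factor $\mathcal X_0$. On this neighborhood define
$$\kappa(t)=S_Z(S_Z^\top S_Z)^{-1}(1,0,\ldots,0)^\top,\qquad v_Z(u,t)=\sum_{|j|\le J}\kappa_j(t)e^{c|j|}e_j(u).$$
Then $\|\kappa\|\lessapprox1$, and
$$\int v_Zf_{UX}\,du=1,\qquad\int v_ZF_i\,du=e^{-b|i|}\kappa^\top\Phi_{\cdot i}.\tag{12}$$
The second integral vanishes for $|i|\le D_Z^-(J)$ and is $\lessapprox e^{-b|i|}$ in modulus otherwise.

Take $p_1=p$, $\mu_0=0$ and $\mu_1=\varepsilon\Lambda_\delta(a)1\{x\in\mathcal X_0\}v_Z$. Since $\|\mu_1\|_c\lessapprox\varepsilon e^{2cJ}$, condition (C1) holds for large $n$. The curves are $\theta_0=0$ and $\theta_1=|\mathcal X_0|\varepsilon\Lambda_\delta$, where $|\mathcal X_0|=1$ if there are no covariates. By (11) and (12),
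$$\chi^2\lessapprox\varepsilon^{2+1/s}e^{-2bD_Z^-(J)}.$$
Let $J$ be the least integer with $2c(2+1/s)J+2bD_Z^-(J)\ge L$. Then $n\chi^2\to0$, so $\mathcal R_n\ge C^{-1}\varepsilon^{1-\nu/s}$. There are three cases.

- If $d_Z<r$, then $J=O(L^{d_Z/r})$ and $\varepsilon=n^{-o(1)}$.
- If $d_Z=r$, then $2cJ\sim L/(2+1/s+b/c)$.
- If $d_Z>r$, then $2cJ\le sL/(2s+1)-C^{-1}L^{r/d_Z}$.

This proves the lower bound in (c). It also proves (b) when $d_Z<r$ or $\zeta_W\le1/s$.

### C.2 The joint cost of the proxies

Suppose that $d_X=0$ and $d_W=r\le d_Z$. We hide the signal of Section C.1 by a change in the design that $W$ can barely detect. Let $J$ be the least integer with
$$4cJ+2bD_Z^-(J)+2bD_W^-(J)\ge L.$$
Then $\varepsilon=n^{-1/(2+\zeta_Z+\zeta_W)+o(1)}$.

By (L1) and Lemma 2(i), each fixed derivative of $\kappa(a)$ has norm $\lessapprox1$. Since $\delta$ is polynomially small, a Taylor polynomial $\tilde\kappa$ of fixed degree satisfies $\|\tilde\kappa-\kappa\|\le1/n$ for $|a-a_0|\le\delta$. It also satisfies $\|\tilde\kappa\|\lessapprox1$ on $[-1,1]$.

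Fix $j_1$ with $|j_1|=1$, and put $m(u)=e^{-c}\{e_{j_1}(u)-Ee_{j_1}(U)\}$. Apply Lemma 2(ii) with $\phi$ the coordinate vector at $j_1$, and define $v_W$ from $S_W$ as $v_Z$ was defined from $S_Z$. Then
$$\|v_W\|_c\lessapprox e^{2cJ},\qquad\int v_W\,du=0,\qquad\int v_Wm\,du=1.$$
The integral $\int v_WG_k\,du$ vanishes for $|k|\le D_W^-(J)$ and is $\lessapprox e^{-b|k|}$ in modulus otherwise.

For a small constant $\eta_1>0$, define
$$\mu_0=\Lambda_\delta\,(\eta_1m+\varepsilon v_Z),\qquad\mu_1=\eta_1\Lambda_\delta\,m,$$
$$p_1=p+\frac\varepsilon{\eta_1}v_W(u)\sum_{D_Z^-(J)<|i|\le Q}e^{-b|i|}\,\tilde\kappa(a)^\top\Phi_{\cdot i}(a)\,e_i(z).$$
The density $f$ is unchanged, so $\theta_0=\varepsilon\Lambda_\delta$ and $\theta_1=0$. Both outcomes satisfy Assumption C.

We check that the new design is admissible. By (L2), its array differs from that of $p$ by $\lessapprox e^{-(\log J)^4}$. A block in Definition 2 at level $J'$ is unchanged if $\sqrt{D_Z^+(J')}\ge Q$. Otherwise $J'\le L^C$, and the block changes by less than $\rho_{J'}$ in operator norm. Theorem 1(a) therefore shows that the new design is regular from $J_0$.

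By (12), the $i$th coefficient in $z$ of $\int(p\mu_0-p_1\mu_1)\,du$ is
$$\varepsilon\Lambda_\delta\,e^{-b|i|}\big(\kappa-1\{D_Z^-(J)<|i|\le Q\}\tilde\kappa\big)^\top\Phi_{\cdot i}.$$
It vanishes for $|i|\le D_Z^-(J)$, is $\lessapprox e^{-b|i|}/n$ in the middle range, and is $\lessapprox e^{-b|i|}$ for $|i|>Q$. Thus the second term of (11) is $o(1/n)$. The first term is
$$\lessapprox\varepsilon^2e^{-2bD_Z^-(J)-2bD_W^-(J)},$$
which is also $o(1/n)$. Hence $\mathcal R_n\ge C^{-1}\varepsilon^{1-\nu/s}$. Together with Section C.1, this proves (b) in the present case.

### C.3 An outcome proxy of deficient dimension

Suppose that $d_W<r$, with any $d_X$. Put
$$Q_0=\lceil2L/b\rceil,\qquad J=\lceil CL^{(d_W+d_X)/(r+d_X)}\rceil=o(L).$$
For large $C$, a dimension count gives a polynomial $v(u,x)$ of degree at most $J$ such that $\|v\|_2=1$, $\int v\,du=0$ for all $x$, and
$$\iint v\,G_k\,e_l(x)\,du\,dx=0\qquad(|k|\le Q_0,\ |l|\le2Q_0).$$
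For $|k|\le Q_0$, the function $\int vG_k\,du$ is within $L^Ce^{-bQ_0}$ of a polynomial of degree at most $2Q_0$, and it is orthogonal to all such polynomials. The terms with $|k|>Q_0$ are controlled by (5). Hence $\|\int vg\,du\|_2\le L^Cn^{-2}$.

Let $V(x)=\int v^2du$. Put $\pi(a)=(a-a_0)^\nu$ if $\nu\ge1$, and $\pi(a)=(a-a_0)^2$ if $\nu=0$. With $\varepsilon=e^{-C'J}$, define
$$p_1=p+\varepsilon\pi v\int p\,du,\qquad\mu_0=\varepsilon v,\qquad\mu_1=\varepsilon v-\varepsilon^2\pi V.$$
For large $C'$, Assumption C holds and, by (L2), the arrays of $p_1$ and $p$ differ by $o(1)$. The change adds to each row of $\Phi$ a small multiple of row $j=0$. Every block is thus multiplied on the left by a matrix within $1/2$ of the identity, and the design remains regular from $J_0$.

Direct calculation gives $\int p_1\mu_1\,du=\int p\mu_0\,du$, so $n\chi^2\to0$. On the other hand,
$$\theta_1(a)-\theta_0(a)=\varepsilon^2\big[E\{\pi(A)V(X)\}-\pi(a)E\{V(X)\}\big].$$
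Its $\nu$th derivative at $a_0$ has modulus at least $C^{-1}\varepsilon^2=n^{-o(1)}$. This completes the proof of Theorem 3. ∎

### C.4 Proof of Proposition 1

Let $D=\lfloor2^{-1/r}D_Z^-(J)\rfloor$. Consider the matrix with rows $|j|\le J$ and columns $\Phi_{\cdot i}(a)$ for $|i|\le D$ and $a\in\{0,1\}$. Its ratio of columns to rows is $1-\{r+o(1)\}/\log J$. Its two nonrandom columns are independent because $A$ depends on $U$. By Lemma 1 and the Borel–Cantelli lemma, its smallest singular value is eventually at least $\rho_J$.

We can therefore solve $\kappa^\top\Phi_{\cdot i}(a)=a\,\Phi_{0i}(a)$ for all these columns, with $\|\kappa\|\lessapprox1$. Compare $\mu_0=0$ with
$$\mu_1=\varepsilon\Big\{a-\sum_{|j|\le J}\kappa_je^{c|j|}e_j(u)\Big\}.$$
The effects differ by $\varepsilon$, and $\int\mu_1F_i\,du=0$ for $|i|\le D$. Hence $\chi^2\lessapprox\varepsilon^2e^{-2bD}$. Take the least $J$ with $4cJ+2bD\ge L$. ∎

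## Appendix D. Proofs of the inference statements

### D.1 Proof of Theorem 4

We use three published results. In each, the vectors have $N\ge3$ coordinates with mean zero and variance one. Coordinates may be repeated.

1. Suppose a vector is a sum of $n$ independent centered vectors with entries bounded by $\upsilon$. Uniformly over rectangles, its law differs from the Gaussian law with the same covariance by at most $C\{\upsilon^2\log^7(Nn)\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
2. If two Gaussian covariance matrices differ entrywise by at most $\upsilon\le1$, the laws of the two maxima are within $C\upsilon^{1/3}\log^{2/3}(N/\upsilon)$ in Kolmogorov distance (Chernozhukov et al., 2015, Theorem 2).
3. A Gaussian maximum falls in any interval of length $\upsilon$ with probability at most $C\upsilon\sqrt{\log N}$ (Chernozhukov et al., 2015, Theorem 3).

Condition on the training sample and on all doses. Work on the event that Lemma 4 holds and that (9) holds throughout $\mathcal A_n$. Its probability tends to one.

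Put $m_i=E_1(\hat\xi_i\mid A_i)$ and $\varepsilon_i=\hat\xi_i-m_i$. The $\varepsilon_i$ are independent and bounded by $n^{o(1)}$. By (D1) and the last assertion of Lemma 4,
$$\operatorname{Var}(\varepsilon_i)\ge v_0E_1(\hat q^2\mid A_i)\ge v_0/2.$$
Let $\mathrm{se}(a)^2=\sum_i\Gamma_i(a)^2\operatorname{Var}(\varepsilon_i)$ and $w_i(a)=\Gamma_i(a)/\mathrm{se}(a)$. By (9), $|w_i|\le C(nh)^{-1/2}$ and $\sum_iw_i^2\le C$. The conditional bias of (4), divided by $\mathrm{se}(a)$, is at most
$$C\sqrt{nh}\,\{h^s+n^{-1/2+o(1)}\}=o(L^{-1/2}).$$
Result 1 applies to $(\sum_iw_i(a)\varepsilon_i)_{a\in\mathcal A_n}$ with $\upsilon=n^{o(1)}(nh)^{-1/2}$, and its error tends to zero.

Hoeffding's inequality and a union bound give, with probability tending to one,
$$\max_{a,a'}\Big|\sum_iw_i(a)w_i(a')\{\varepsilon_i^2-\operatorname{Var}(\varepsilon_i)\}\Big|\le n^{o(1)}(nh)^{-1/2},$$
$$\max_a\max_{i:\,|A_i-a|\le h}|m_i-\hat\theta^{(0)}(a)|\le Ch^{\min(s,1)}+n^{o(1)}(nh)^{-1/2}.$$
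Thus $\hat\Sigma(a,a')/\{\mathrm{se}(a)\mathrm{se}(a')\}$ is uniformly within $n^{-\epsilon'}$ of the true conditional correlation, for some $\epsilon'>0$. Taking $\mathcal A_n=\{a_0\}$ proves the pointwise statement.

For the band, $\max_a|\sum_iw_i(a)\varepsilon_i|=O_p(\sqrt L)$, so the studentized maximum differs from it by $o_p(L^{-1/2})$. Apply Results 1–3 to the coordinates and their negatives. The distribution function of the studentized maximum and the one defining $\hat t$ are both uniformly within $o_p(1)$ of the same continuous distribution function, which is nonrandom under our conditioning. The conditional coverage therefore tends to $1-\alpha_0$, and so does the unconditional coverage. ∎

### D.2 Proof of Theorem 5

By (E1),
$$\Delta(a)=\iint\mu_U\,\tau^*\,du\,dx,\qquad\tau^*(u,t)=\frac{f_X(x)f(u,t)}{f_T(t)}-f_{UX}(u,x).$$
Here $\int\tau^*du=0$, and $\|\tau^*\|_c$ and $\|\mu_U\|_c$ are bounded. The function $\tau^*$ extends analytically in $a$ to a fixed complex neighborhood of $[-1,1]$, uniformly in $(u,x)$. Hence the Legendre coefficients of $\Delta$ decay exponentially.

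*The estimator.* For $i\ne0$ and integers $m\ge0$, put
$$\psi_{im}(z,t)=e_m(a)\{e_i(z)-M_{0i}(t)/M_{00}(t)\},\qquad F_{im}^*(u,x)=\iint\psi_{im}\,p\,dz\,da.$$
Then $E(\psi_{im}\mid T)=0$ and $\|F^*_{im}\|_c\le C$. The analogues of $M$ and $\gamma$ are
$$M^*_{k,im}(x)=\int G_kF_{im}^*\,du=\int e_m(a)\{M_{ki}-M_{0i}M_{k0}/M_{00}\}\,da,$$
$$\gamma_k^*(t)=\int G_k\tau^*du=\frac{M_{k0}(t)}{M_{00}(t)}\int M_{00}(a',x)\,da'-\int M_{k0}(a',x)\,da'.$$
Estimate $\psi$, $M^*$ and $\gamma^*$ by substituting $\hat M$, with $|i|,m,|k|\le Q$. Set $\hat\Delta=0$ if $\hat M_{00}$ is not everywhere positive. On $\mathcal E$, all the plug-in errors are at most $L^Cn^{-1/2}$, because $M_{00}=f_T$ is bounded below.

Let $\hat\beta(a,x)$ minimize $\|\hat M^*(x)\beta-\hat\gamma^*(a,x)\|^2+n^{-1}\|\beta\|^2$. Let $\tilde\Delta(a)$ be the average, over the nontraining observations, of
$$Y\sum_{i,m}\hat\beta_{im}(a,X)\,\hat\psi_{im}(Z,T).$$
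Define $\hat\Delta$ as the projection of $\tilde\Delta$ onto polynomials of degree at most $Q$.

*An approximate solution.* The rescaled coefficients of $F^*_{im}$ are
$$e^{b|i|+bm+c|j|}\int F^*_{im}e_j\,du=e^{bm}\int e_m(a)\{\Phi_{ji}-\Phi_{0i}\Phi_{j0}/\Phi_{00}\}\,da.\tag{13}$$
They vanish for $j=0$. For $j\neq0$, expression (13) contains the perturbation of $p_{ij(m,0)}$ with coefficient one, and that variable occurs in no other entry.

Restrict (13) to $0<|j|\le J$ and $|i|+m\le D$, where $D=\lceil CJ^{r/(d_Z+1)}\rceil$. For large $C$ there are at least twice as many columns as rows. Condition on the other perturbations and apply Lemma 1 to the transpose, with $H=Ce^{bD}$. For almost every design and all large $J$, we obtain a right inverse of norm at most $e^{CD\log J}$, uniformly in $x$. By (E2), this is $e^{o(J)}$.

Take $J=\lceil L/(4c)\rceil$. As in Lemma 3, there is $\beta^\circ$ with $\|\beta^\circ\|\le n^{o(1)}$ for which $\sum\beta^\circ_{im}F^*_{im}-\tau^*$ has no coefficients of degree at most $J$. Hence $\|M^*\beta^\circ-\gamma^*\|\le n^{-1/2+o(1)}$.

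*The error.* The comparison leading to (7) gives, on $\mathcal E$ and uniformly in $t$,
$$\|\hat\beta\|\le n^{o(1)},\qquad\|M^*\hat\beta-\gamma^*\|\le n^{-1/2+o(1)}.$$
Put $\omega^*=\sum\hat\beta_{im}F^*_{im}-\tau^*$. If $d_W>r$, the last step of Lemma 4 gives $|\int\omega^*\mu_U\,du|\le n^{-1/2+o(1)}$. Under the other alternative in (E3), write $\mu_U=\sum_kh_kG_k$. The same bound follows from the Cauchy–Schwarz inequality for $|k|\le Q$ and from (5) for $|k|>Q$.

Replacing $\hat\psi$ by $\psi$ changes $\tilde\Delta$ by at most $n^{-1/2+o(1)}$. After this replacement, $\mu_A$ does not contribute to the conditional mean, which equals $\Delta(a)+\iint\omega^*\mu_U\,du\,dx$. The conditional variance is at most $n^{-1+o(1)}$. Therefore $E_1\|\tilde\Delta-\Delta\|_2^2\le n^{-1+o(1)}$ on $\mathcal E$.

By (L1), the $\nu$th derivative of the projection of $\tilde\Delta-\Delta$ is uniformly at most $Q^C\|\tilde\Delta-\Delta\|_2$. The projection error of $\Delta$, and of each fixed derivative, is $o(1/n)$. This proves the theorem. ∎
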